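\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\Run}{\mathsf{Run}}
\newcommand{\view}{\mathsf{view}}
\newcommand{\Reach}{\mathsf{Reach}}
\newcommand{\offer}[1]{{!}#1}
\newcommand{\query}[1]{{?}#1}

\title{Visibly Pushdown Streett Automata:\\ Exponential Complementation,\\ Doubly Exponential Determinization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that nondeterministic visibly pushdown automata with $n$ states and $k$ Streett pairs can be complemented with $2^{\mathcal{O}(n^3\log(\min(n,k)+1))}$ states, and that this bound is optimal up to the constant in the exponent when $k\geq 4\log n$. It follows that universality, inclusion and equivalence are \textsc{ExpTime}-complete for these automata, one exponential below the bound obtained through B\"uchi automata. We then show that Safra's exponential determinization of Streett word automata has no visibly pushdown counterpart: equivalent deterministic stair automata may need $2^{2^{\Omega(n)}}$ states, whatever their acceptance condition. The same languages show that visibly pushdown games are \textsc{3ExpTime}-complete when the objective is given by a nondeterministic visibly pushdown Streett automaton.
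\end{abstract}

\section{Background}

Verification and synthesis for recursive programs need specifications that can speak about matching calls and returns, and about fairness. Visibly pushdown automata (VPA)~\cite{AM04} are the standard model for the former, and Streett conditions express strong fairness. Checking a program against a nondeterministic automaton is usually done by complementing the automaton, and solving a game against it by determinizing it.

In this work, we determine the cost of these operations when both features are present. Our starting point is the large-step method of Hausmann~\cite{Hausmann24}, which treats a cycle-free part of a game as one move. In the later-appearance record that accompanies this method, a whole set of colors affects the record only through the extremal position that it touches. The part of a run between a call and its return is a natural large step. We ask whether one position in a record can stand in for the set of colors seen in such a step, even when there are many runs to keep track of.

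Each of the two features is well understood on its own. B\"uchi VPA can be complemented with one exponential~\cite{AM04}. They can also be determinized with one exponential, into \emph{stair} automata, and the associated games are \textsc{2ExpTime}-complete~\cite{LMS04}. Streett word automata are exponentially more succinct than B\"uchi automata, and yet they can be complemented~\cite{SV89,Klarlund91} and determinized~\cite{Safra92,Piterman07,TWD20} with one exponential. Cai and Zhang~\cite{CZ12} asked whether there is a type of $\omega$-automata for which determinization is considerably harder than complementation, and showed that none of the common types of word automata is.

For Streett VPA, the only upper bounds that we are aware of come from the exponential translation to B\"uchi VPA. They are doubly exponential for complementation, determinization and inclusion, and triply exponential for games. The word case suggests that one exponential can be saved throughout. We show that this is true for exactly two of the four problems. The table gives the context, for nondeterministic automata with $n$ states and $\Theta(n)$ Streett pairs.

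\begin{center}
\begin{small}
\begin{tabular}{|l|c|c|c|}
\hline
 & B\"uchi VPA & Streett word automata & Streett VPA (this work)\\
\hline\hline
complementation & $2^{\mathcal{O}(n^2)}$ & $2^{\mathcal{O}(n^2\log n)}$ & $2^{\Theta(n^3\log n)}$\\
inclusion & \textsc{ExpTime}-complete & \textsc{PSpace}-complete & \textsc{ExpTime}-complete\\
determinization & $2^{\mathcal{O}(n^2)}$ & $2^{\mathcal{O}(n^2\log n)}$ & $2^{2^{\Theta(n)}}$\\
pushdown games & \textsc{2ExpTime}-complete & in \textsc{2ExpTime} & \textsc{3ExpTime}-complete\\
\hline
\end{tabular}
\end{small}
\end{center}

Our contribution has three parts. First, we show that positions in $n$ guessed records suffice to complement a Streett VPA with one exponential (Theorem~\ref{thm:compl}). The resulting cubic exponent is necessary once the number of pairs is at least $4\log n$ (Theorem~\ref{thm:cubic}). The construction follows the Ramsey-based method of B\"uchi~\cite{Buchi62}, which Friedmann, Klaedtke and Lange~\cite{FKL15} developed for parity VPA. Refuting a Streett condition by ordering its pairs is a classical idea~\cite{EL87,Klarlund91}.

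Second, we show that determinization into stair automata is doubly exponential, for every acceptance condition and stack alphabet of the target (Theorem~\ref{thm:det}). Thus Streett VPA are a type of nondeterministic automata of the kind that Cai and Zhang asked for. Intuitively, a deterministic automaton does not know which of the open calls will return, so it has to serve the records of all of them at once.

Third, we show that no other method of game solving avoids this cost: visibly pushdown games against nondeterministic Streett VPA are \textsc{3ExpTime}-complete (Theorem~\ref{thm:games}). For these specifications, games are therefore two exponentials harder than inclusion.

\section{Automata and Games}\label{sec:prelim}

We fix notation and recall the known results that we use. We write $[n]=\{1,\ldots,n\}$, and logarithms are to base $2$.\medskip

\emph{Automata.} A visibly pushdown alphabet is partitioned into \emph{calls}, \emph{returns} and \emph{internal} letters. A VPA has a finite set $Q$ of states, a set of initial states, a finite stack alphabet and a set of transitions between states, each labelled by a letter. A transition on a call pushes one symbol. A transition on a return pops a specified symbol, or else tests that the stack is empty and leaves it empty. A transition on an internal letter does not access the stack. Runs on infinite words start in an initial state with empty stack.

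A \emph{Streett condition} is a list of $k\geq 1$ pairs $(R_i,G_i)$ of subsets of $Q$. A set $D\subseteq Q$ is \emph{accepting} if for all $i\in[k]$,
\[
D\cap R_i\neq\emptyset\quad\text{implies}\quad D\cap G_i\neq\emptyset .
\]
The union of two accepting sets is accepting. The language $L(A)$ of a Streett VPA $A$ consists of the infinite words that have a run whose set of infinitely often visited states is accepting. A \emph{B\"uchi condition} is a single pair $(Q,G)$.

A Streett VPA with $n$ states has an equivalent B\"uchi VPA with $n\cdot 2^{\mathcal{O}(k)}$ states. The latter guesses a set $J\subseteq[k]$ and a point after which the sets $R_i$ with $i\notin J$ are avoided, and then checks cyclically that the sets $G_i$ with $i\in J$ are visited.\medskip

\emph{Steps.} Calls and returns in a word are matched like brackets. A finite word is \emph{well-matched} if all its calls and returns are matched. Position $t$ of an infinite word is the point after $t$ letters, and the stack height at $t$ depends only on the word. The position is a \emph{step} if the height never drops below this value later on, that is, if all calls that are open at $t$ stay unmatched forever. Every infinite word has infinitely many steps, and $0$ is one of them. A \emph{segment} is the factor between two distinct steps.

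A \emph{deterministic stair automaton} is a VPA with one initial state and exactly one applicable transition for each configuration and letter, together with a set of infinite sequences of states. It accepts a word if the sequence of its states at the steps of the word belongs to this set. We allow arbitrary sets here, which makes our lower bound stronger. Stair acceptance is used because ordinary deterministic VPA do not recognize all languages of B\"uchi VPA, even with Muller conditions~\cite{AM04}.\medskip

\emph{Games.} A \emph{visibly pushdown game} consists of an arena and a language $L$ of infinite words, the \emph{objective}. The arena is a VPA with one initial state, no acceptance condition and no dead ends, whose states are divided between players $\exists$ and $\forall$. The owner of the current state picks the next transition. Player $\exists$ wins a play if its sequence of letters belongs to $L$. Solving the game means deciding whether she has a winning strategy.

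\begin{lemma}[\cite{AM04,LMS04}]\label{lem:known}
For nondeterministic B\"uchi VPA, the following hold.
\begin{enumerate}
\item Intersections can be constructed, and emptiness can be decided, in polynomial time. Universality is \textsc{ExpTime}-hard.
\item An automaton with $n$ states has an equivalent deterministic stair automaton with a parity condition and $2^{\mathcal{O}(n^2)}$ states.
\item Visibly pushdown games whose objective is given by such an automaton can be solved in doubly exponential time.
\end{enumerate}
\end{lemma}

\section{Records and Views of Large Steps}\label{sec:views}

In this section we introduce the summaries on which complementation is based. Fix a Streett VPA $A$ with state set $Q$ and $k$ pairs, and put $n=|Q|$ and $\mu=\min(n,k)$.

For a finite word $u$, let $\Run(u)$ be the set of triples $(p,D,p')$ such that $A$ has a run on $u$ that starts in $p$ with empty stack, ends in $p'$, and whose transitions enter exactly the states in $D$. Sets of triples are multiplied by
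\[
e\cdot e'=\{(p,D\cup D',p'')\mid (p,D,p')\in e,\ (p',D',p'')\in e'\}.
\]
Call two finite words $u,v$ \emph{independent} if no call of $u$ is matched in $uv$ by a return of $v$. Then $\Run(uv)=\Run(u)\cdot\Run(v)$. Consecutive segments of an infinite word are independent. Moreover, if the word is cut into segments, then its runs are exactly the concatenations of runs on the segments that agree on the states at the cuts and begin in an initial state.

There are doubly exponentially many sets of triples. We therefore replace each set $D$ by the most significant position that it touches in a record.

\begin{definition}
A \emph{record} is a sequence $\pi=(i_1,\ldots,i_d)$ of distinct elements of $[k]$, where $0\leq d\leq\mu$. Its \emph{priority function} $\Omega_\pi:Q\to\{0,\ldots,2\mu\}$ maps $p$ to the largest element of
\[
\{0\}\cup\{2(d-j)+2\mid p\in G_{i_j}\}\cup\{2(d-j)+1\mid p\in R_{i_j}\}.
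\]
For $D\subseteq Q$, we let $\Omega_\pi(D)$ be the largest priority of a state in $D$, with $\Omega_\pi(\emptyset)=0$.
\end{definition}

\begin{lemma}\label{lem:record}
\begin{enumerate}
\item If $D$ is accepting, then $\Omega_\pi(D)$ is even for every record $\pi$.
\item Let $\mathcal{F}\subseteq 2^Q$ be closed under binary unions and contain no accepting set. Then there is a record $\pi$ such that $\Omega_\pi(D)$ is odd for all $D\in\mathcal{F}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\Omega_\pi(D)=2(d-j)+1$, then $D$ meets $R_{i_j}$ and misses $G_{i_j}$, so it is not accepting. This proves the first claim.

For the second claim, put $\mathcal{F}_1=\mathcal{F}$. As long as $\mathcal{F}_j$ is nonempty, its union $U_j$ belongs to $\mathcal{F}_j$ and so is not accepting. Choose $i_j$ such that $U_j$ meets $R_{i_j}$ and misses $G_{i_j}$, and put
\[
\mathcal{F}_{j+1}=\{D\in\mathcal{F}_j\mid D\cap R_{i_j}=\emptyset\}.
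\]
This family is again closed under binary unions. The indices $i_j$ are distinct, and the sets $U_j$ are nonempty and strictly decreasing. Hence $\mathcal{F}_{d+1}=\emptyset$ for some $d\leq\mu$, and we put $\pi=(i_1,\ldots,i_d)$.

Let $D\in\mathcal{F}$, say $D\in\mathcal{F}_j\setminus\mathcal{F}_{j+1}$. Then $D$ meets $R_{i_j}$, and it misses $R_{i_1},\ldots,R_{i_{j-1}}$ and $G_{i_1},\ldots,G_{i_j}$. Thus $\Omega_\pi(D)=2(d-j)+1$.
\end{proof}

We compare priorities in the usual order $\cdots\prec 5\prec 3\prec 1\prec 0\prec 2\prec 4\prec\cdots$, and call the $\prec$-greatest element of a set its \emph{best} element. Which of two distinct priorities is better depends only on which of them is larger and on the parity of that one. Consequently,
\begin{equation}\label{eq:mono}
a\preceq b\quad\text{implies}\quad\max(a,c)\preceq\max(b,c).
\end{equation}

\begin{definition}
Let $\overline{\Omega}=(\Omega_q)_{q\in Q}$ be a tuple of priority functions of records. A \emph{view} is a partial function from $Q^3$ to $\{0,\ldots,2\mu\}$. The view of a finite word $u$ with respect to $\overline{\Omega}$ is given by
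\[
\view(u)(q,p,p')=\text{the best element of }\{\Omega_q(D)\mid (p,D,p')\in\Run(u)\},
\]
which is undefined if the set is empty. The product $M\cdot N$ of two views maps $(q,p,p'')$ to the best of the values $\max(M(q,p,p'),N(q,p',p''))$, over all $p'$ for which both entries are defined.
\end{definition}

There are at most $(2\mu+1)^{n^2}$ tuples $\overline{\Omega}$, and there are $(2\mu+2)^{n^3}$ views.

\begin{lemma}\label{lem:compose}
If $u,v$ are independent, then $\view(uv)=\view(u)\cdot\view(v)$. If $u$ is well-matched, $c$ is a call and $r$ is a return, then $\view(cur)$ can be computed from $\overline{\Omega}$, $c$, $\view(u)$ and $r$.
\end{lemma}

\begin{proof}
We have $\Omega_q(D\cup D')=\max(\Omega_q(D),\Omega_q(D'))$. By~(\ref{eq:mono}), the priority of a run does not get worse if we replace a part of it by a best run between the same states. This gives the first claim. It also shows that $\view(cur)(q,p,p')$ is the best of the values
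\[
\max\bigl(\Omega_q(p_1),\ \view(u)(q,p_1,p_2),\ \Omega_q(p')\bigr),
\]
taken over all pairs of a $c$-transition from $p$ to $p_1$ and an $r$-transition from $p_2$ to $p'$ that push and pop the same symbol.
\end{proof}

\section{Large-step Complementation}\label{sec:compl}

In this section we show that rejection of a word is witnessed by one record per state and two views. We then show that the resulting automaton has essentially optimal size.

\begin{definition}
A pair $(M,N)$ of views is \emph{rejecting} if $M\cdot N=M$ and $N\cdot N=N$, and the following holds for all $q\in Q$: if $M(q,p,q)$ is defined for some initial state $p$, then $N(q,q,q)$ is odd or undefined.
\end{definition}

\begin{lemma}\label{lem:witness}
We have $\alpha\notin L(A)$ if and only if there are a tuple $\overline{\Omega}$, a rejecting pair $(M,N)$ and a factorization $\alpha=u_0u_1u_2\ldots$ into segments such that $\view(u_0)=M$ and $\view(u_j)=N$ for all $j\geq1$.
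\end{lemma}

\begin{proof}
\begin{itemize}
\item[$\Rightarrow$] Color each pair of steps by the value of $\Run$ on the segment between them. By Ramsey's theorem, there are steps $t_0<t_1<\ldots$ all of whose pairs have the same color $e$. Cut $\alpha$ at $t_1,t_2,\ldots$. Then $\Run(u_j)=e$ for $j\geq 1$, and we have $e\cdot e=e$ and $\Run(u_0)\cdot e=\Run(u_0)$.

Let $q$ be a state that $A$ can reach on $u_0$ from an initial state. The family $\mathcal{F}_q=\{D\mid(q,D,q)\in e\}$ is closed under binary unions, since $e\cdot e=e$. It contains no accepting set $D$, as otherwise we could use the triple $(q,D,q)$ on every $u_j$ with $j\geq1$ and accept $\alpha$. Let $\Omega_q$ be the priority function that Lemma~\ref{lem:record} provides for $\mathcal{F}_q$. For all other states, use the empty record.

Put $M=\view(u_0)$ and $N=\view(u_1)$. The view of a word $u$ is determined by $\Run(u)$. Hence $\view(u_j)=N$ for $j\geq 1$, and Lemma~\ref{lem:compose} gives $M\cdot N=\view(u_0u_1)=M$ and $N\cdot N=\view(u_1u_2)=N$. By the choice of $\overline{\Omega}$, the pair $(M,N)$ is rejecting.

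\item[$\Leftarrow$] Suppose that $A$ has an accepting run on $\alpha$. Let $p$ be its initial state and let $D$ be the set of states that it visits infinitely often. Some state $q$ occurs at infinitely many cuts. Choose two such cuts between which the run enters exactly the states in $D$. The prefix up to the first of them has view $M$, so $M(q,p,q)$ is defined. The segment between them has view $N$, so $N(q,q,q)\succeq\Omega_q(D)$. By Lemma~\ref{lem:record}, $\Omega_q(D)$ is even. Then $N(q,q,q)$ is even as well, which is a contradiction.\qedhere
\end{itemize}
\end{proof}

\begin{thm}\label{thm:compl}
Let $A$ be a nondeterministic Streett VPA with $n$ states and $k$ pairs. The complement of $L(A)$ is recognized by a nondeterministic B\"uchi VPA with $2^{\mathcal{O}(n^3\log(\min(n,k)+1))}$ states, which can be constructed in exponential time.
\end{thm}

\begin{proof}
The automaton $B$ guesses $\overline{\Omega}$ in its initial state and never changes it. It also stores a current view $X$, initially $\view(\varepsilon)$, and a mode \emph{outer} or \emph{inner}, initially outer. It processes letters as follows.
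\begin{itemize}
\item On an internal letter $a$, or a return $a$ on the empty stack, it replaces $X$ by $X\cdot\view(a)$.
\item On a call $c$ in outer mode, it may guess that $c$ is unmatched. It then pushes a symbol that cannot be popped and replaces $X$ by $X\cdot\view(c)$.
\item On any call $c$, it may guess that $c$ is matched. It then pushes $X$, $c$ and the mode, resets $X$ to $\view(\varepsilon)$ and enters inner mode.
\item On a return $r$ that pops $X'$, $c$ and a mode, it restores that mode. Here $X=\view(u)$ for the well-matched word $u$ read since $c$. Using Lemma~\ref{lem:compose}, it replaces $X$ by $X'\cdot\view(cur)$.
\end{itemize}
In addition, any transition that ends in outer mode may perform a \emph{cut}. At the first cut, $B$ guesses and stores a view $N$ such that $(X,N)$ is rejecting. Later cuts require $X=N$. Every cut resets $X$ to $\view(\varepsilon)$, and the B\"uchi condition asks for infinitely many cuts.

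If a matched call is guessed to be unmatched, the run blocks. If an unmatched call is guessed to be matched, the run stays in inner mode forever. So all guesses about calls are correct in an accepting run. With correct guesses, $B$ is in outer mode exactly at the steps, and there $X$ is the view of the word read since the last cut (or since the start). By Lemma~\ref{lem:witness}, $B$ recognizes the complement of $L(A)$.

The automaton has $\mathcal{O}\bigl((2\mu+1)^{n^2}(2\mu+2)^{2n^3}\bigr)$ states. There are at most $(k+1)^\mu$ records to enumerate, so the construction takes exponential time.
\end{proof}

\begin{corollary}\label{cor:incl}
Universality, inclusion and equivalence for nondeterministic Streett VPA are \textsc{ExpTime}-complete.
\end{corollary}

\begin{proof}
To decide $L(A')\subseteq L(A)$, translate $A'$ to a B\"uchi VPA, intersect it with the complement of $A$, and test for emptiness. Both automata have exponential size. Hardness holds already for B\"uchi conditions (Lemma~\ref{lem:known}).
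\end{proof}

A view holds one $n\times n$ matrix for each of $n$ records, whereas one matrix suffices for B\"uchi and parity conditions. The next result shows that the additional factor is needed.

\begin{thm}\label{thm:cubic}
For all $m,h\geq2$ there is a Streett VPA with $4m+2h$ states and $2\lceil\log m\rceil+h+1$ pairs, over input and stack alphabets of polynomial size, such that every nondeterministic Streett VPA for the complement has at least $h^{m^3/3}$ states. In particular, for $k\geq4\log n$, complementing automata with at most $n$ states and $k$ pairs requires $2^{\Omega(n^3\log\min(n,k))}$ states.
\end{thm}

\begin{proof}
The automaton $A$ has states $\mathsf{top}_x,\mathsf{req}_x,\mathsf{in}_x,\mathsf{out}_x$ for $x\in[m]$ and $\mathsf{ask}_i,\mathsf{ans}_i$ for $i\in[h]$. The states $\mathsf{top}_x$ are initial. There is one return $r$, and for $\tau=(x,y,z)\in[m]^3$ and $i\in[h]$ there are a call $c_{\tau,i}$, internal letters $e_\tau,f_\tau,f'_\tau,g_i$, and transitions
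\begin{gather*}
\mathsf{top}_x\xrightarrow{c_{\tau,i},\ \text{push }\tau}\mathsf{ask}_i\xrightarrow{e_\tau}\mathsf{in}_y,
\qquad\qquad
\mathsf{out}_z\xrightarrow{r,\ \text{pop }\tau}\mathsf{top}_x,\\
\mathsf{in}_y\xrightarrow{f_\tau}\mathsf{req}_x\xrightarrow{g_i}\mathsf{ans}_i\xrightarrow{f'_\tau}\mathsf{out}_z .
\end{gather*}
The states $\mathsf{top}_x,\mathsf{in}_x,\mathsf{out}_x$ also have loops on all letters, which push or pop a dummy symbol on calls and returns. Give the elements of $[m]$ distinct codes of $\lceil\log m\rceil$ bits. The pairs are:
\begin{enumerate}
\item $(\{\mathsf{req}_x\mid x\in S\},\{\mathsf{top}_x\mid x\in S\})$, for each set $S\subseteq[m]$ defined by the value of one bit;
\item $(\{\mathsf{ask}_i\},\{\mathsf{ans}_j\mid j>i\})$, for each $i\in[h]$;
\item $(Q,\{\mathsf{ans}_1,\ldots,\mathsf{ans}_h\})$.
\end{enumerate}
For a function $a:[m]^3\to[h]$, put
\[
u_a=\textstyle\prod_\tau c_{\tau,a(\tau)}\,e_\tau\qquad\text{and}\qquad v_a=\textstyle\prod_\tau f_\tau\, g_{a(\tau)}\,f'_\tau,
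\]
with the triples in a fixed order. A \emph{round} is a well-matched word $[a,b]=u_av_br^{m^3}$. A run that reads this round from $\mathsf{top}_x$ ends in $\mathsf{top}_x$. Either it stays in this state throughout, or it picks a triple $\tau=(x,y,z)$ in $u_a$ and a triple $\tau'=(x',y,z)$ in $v_b$ and visits $\mathsf{ask}_{a(\tau)}$, $\mathsf{req}_{x'}$ and $\mathsf{ans}_{b(\tau')}$.

The word $[a,a]^\omega$ is rejected. Indeed, an accepting run picks triples infinitely often by (3), and eventually always has $\tau'=\tau$ by (1). It then violates (2) for the largest $i$ such that $\mathsf{ask}_i$ is visited infinitely often. On the other hand, if $b(\tau)>a(\tau)$ for some $\tau$, then every sequence of rounds that contains $[a,b]$ infinitely often is accepted. The run picks $\tau$ twice in these rounds and stays in its initial state in all others.

Let $B$ be a Streett VPA for the complement. For each $a$, fix an accepting run of $B$ on $[a,a]^\omega$, and let $D_a$ be the set of states that it visits infinitely often. Record for each round the states at its start, before $v_a$ and after $v_a$. Some triple $s_a$ of states is recorded infinitely often. Let $\rho_a$ be a part of the run that leads from the start of one round with triple $s_a$ to the start of a later one and visits exactly $D_a$.

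Suppose that $s_a=s_b$ for some $a\neq b$, where without loss of generality $b(\tau)>a(\tau)$ for some $\tau$. In the first round of $\rho_a$, replace the part that reads $v_a$ by the part of the first round of $\rho_b$ that reads $v_b$. As these parts do not access the stack, the result $\rho$ is again a partial run of $B$, and its first round is $[a,b]$. Now follow the run for $a$ up to the start of $\rho_a$, and continue with $(\rho_a\rho_b\rho)^\omega$. This run visits exactly $D_a\cup D_b$ infinitely often, so it is accepting. But it reads a word of $L(A)$, a contradiction. Hence the $h^{m^3}$ triples $s_a$ are distinct, which gives the bound.

For the last claim, take $m=\lfloor n/6\rfloor$ and $h=\min(m,\lfloor k/4\rfloor)$, for sufficiently large $n$.
\end{proof}

\section{A Lower Bound for Determinization}\label{sec:det}

The automaton of Theorem~\ref{thm:compl} guesses which calls are unmatched, and so needs records for only one level of the stack. In this section we give languages for which a deterministic automaton has to attend to exponentially many levels at the same time.

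Fix $\ell\geq2$ and put $W=\{0,1\}^\ell$. The alphabet has one call $c$, one return $r$, and the internal letters $!$, $?$, $0$, $1$ and $\#$, the last of which serves as padding. For $w\in W$, we call $\offer{w}$ an \emph{offer} and $\query{w}$ a \emph{query}.

\begin{definition}
An infinite word is \emph{well-formed} if it has no unmatched return, and deleting $c$, $r$ and $\#$ leaves a finite or infinite sequence of offers and queries. An occurrence of a query $\query{w}$ is \emph{outer} if the position after its last bit is a step. It is \emph{answered} if it is preceded by an offer $\offer{w}$ with no other query in between.
\end{definition}

\begin{lemma}\label{lem:lang}
There is a Streett VPA $A_\ell$ with $\mathcal{O}(\ell)$ states, three stack symbols and $2\ell+2$ pairs, constructible in time polynomial in $\ell$, such that the following hold for all well-formed words $\alpha$.
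\begin{enumerate}
\item If $\alpha$ has finitely many unmatched calls and infinitely many answered outer queries, then $\alpha\in L(A_\ell)$.
\item If $\alpha$ has infinitely many unmatched calls, then $\alpha\notin L(A_\ell)$.
\item If there is $w\in W$ such that all but finitely many outer queries of $\alpha$ are unanswered occurrences of $\query{w}$, then $\alpha\notin L(A_\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The automaton is a product of two components. The first guesses which calls are unmatched and maintains the mode, as in the proof of Theorem~\ref{thm:compl}. It pushes either the previous mode or the symbol that cannot be popped. It also notes whether the last letter was a call guessed to be unmatched, and one pair of the form $(R,\emptyset)$ requires that this happens only finitely often. A run that is in outer mode infinitely often has guessed correctly, and is in outer mode exactly at the steps.

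The second component starts in an idle state, which loops on all letters. At the start of any offer, it may leave this state and begin an \emph{attempt}. It then reads the offer, visiting a state $O_{j,b}$ if the $j$-th bit is $b$. It waits for the next query and reads it, visiting a state $K_{j,b}$ if the $j$-th bit is $b$. During an attempt, the letters $c$, $r$ and $\#$ do not change the state. The last bit of the query can be read only in outer mode, and it completes the attempt: the states $K_{\ell,b}$ have the same outgoing transitions as the idle state. One pair requires infinitely many visits to $\{K_{\ell,0},K_{\ell,1}\}$. For all $j$ and $b$, a further pair requires that $K_{j,b}$ is visited infinitely often if $O_{j,b}$ is.

For (1), guess the calls correctly and make one attempt for each answered outer query, starting at an offer that answers it. For (2) and (3), note that an accepting run completes infinitely many attempts, so it guesses the calls correctly. This gives (2). It also shows that every attempt ends with an outer query. In case (3), almost all attempts therefore end with $\query{w}$ and begin with an offer other than $\offer{w}$. Then there are $j$ and $b\neq w_j$ such that $O_{j,b}$ is visited infinitely often, while $K_{j,b}$ is visited finitely often. So the run is not accepting.
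\end{proof}

\begin{thm}\label{thm:det}
Every deterministic stair automaton for $L(A_\ell)$ has more than $2^{2^{\ell-2}}$ states, regardless of its stack alphabet and acceptance condition.
\end{thm}

\begin{proof}
Consider such an automaton with $S$ states, and put $N=|W|=2^\ell$. Call a finite word \emph{forward} if it is a concatenation of offers, queries, calls and returns that has no unmatched return. Reading a forward word $u$ does not inspect the previous stack content, so it leads from a state $s$ to a well-defined state $\delta(s,u)$. For $X\subseteq W$, let $o_X$ be the concatenation of the offers $\offer{w}$ with $w\in X$, in a fixed order.

We associate a state with every enumeration of $W$, and then show that a single state can be associated with only a few enumerations.\medskip

\emph{A state for each enumeration.} Let $w_1,\ldots,w_N$ enumerate $W$, and put $Z_i=\{w_1,\ldots,w_i\}$. A word is \emph{$i$-free} if it is forward and contains no offer $\offer{w}$ with $w\in Z_i$. Put $\Reach_i(s)=\{\delta(s,u)\mid u\text{ is $i$-free}\}$. A state $s$ is \emph{$i$-confused} if
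\[
\delta(s,o_X)=\delta(s,o_Y)\quad\text{for some $X,Y\subseteq W$ with $X\cap Z_i=\emptyset$ and $w_i\in Y$.}
\]
Starting from the initial state $s_0$, we choose states $s_i\in\Reach_i(s_{i-1})$ for $i=1,\ldots,N$ such that $\Reach_i(s_i)$ contains no $i$-confused state.

Suppose that $s_{i-1}$ has been chosen and that there is no suitable $s_i$. Let $s\in\Reach_i(s_{i-1})$. The state $\delta(s,\query{w_i}\,c)$ also belongs to $\Reach_i(s_{i-1})$, so some $i$-free word $v$ leads from it to an $i$-confused state, with witnesses $X$ and $Y$. Choose $e$ such that the two words
\[
\query{w_i}\;c\,v\,o_X\,r^e\qquad\text{and}\qquad\query{w_i}\;c\,v\,o_Y\,r^e
\]
are well-matched. Since $o_X$ and $o_Y$ consist of internal letters, both words lead from $s$ to the same state. The first word is $i$-free, so this state lies in $\Reach_i(s_{i-1})$, and we can repeat the construction from it.

Take a forward word $u$ with $\delta(s_0,u)=s_{i-1}$. Starting from $s=s_{i-1}$ and repeating forever, extend $u$ to an infinite word $\alpha$ by the words of the first kind, and to an infinite word $\beta$ by those of the second kind. Both are well-formed and have finitely many unmatched calls. They differ only strictly inside the factors from a displayed call $c$ to its matching return, where there are no steps. Hence the two runs have the same sequence of states at steps.

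After $u$, the outer queries of both words are exactly the displayed queries $\query{w_i}$. Leaving aside the first one, all of them are answered in $\beta$ and none is answered in $\alpha$. By Lemma~\ref{lem:lang}, $\beta$ belongs to $L(A_\ell)$ and $\alpha$ does not. This contradiction shows that $s_i$ exists.

For $j\geq i$, every $j$-free word is $i$-free. Thus $s_N\in\Reach_i(s_i)$ for all $i$, and so $s_N$ is not $i$-confused for any $i$. We associate $s_N$ with the enumeration.\medskip

\emph{Counting.} For a state $s$ and a set $Z\subseteq W$, let $E(s,Z)$ be the set of all $w\in W\setminus Z$ such that $\delta(s,o_X)\neq\delta(s,o_Y)$ whenever $X,Y\subseteq W\setminus Z$ and $w\in Y\setminus X$. The states $\delta(s,o_X)$ for $X\subseteq E(s,Z)$ are pairwise distinct, so $|E(s,Z)|\leq\log S$.

If $s$ is associated with $w_1,\ldots,w_N$, then $w_i\in E(s,Z_{i-1})$ for all $i$, because $s$ is not $i$-confused. Given $s$ and $w_1,\ldots,w_{i-1}$, there are therefore at most $\log S$ choices for $w_i$. It follows that
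\[
N!\leq S\cdot(\log S)^N .
\]
If $\log S\leq N/4$, then the right-hand side is at most $(2^{1/4}N/4)^N<(N/3)^N<N!$. Hence $\log S>N/4$.
\end{proof}

Translating to a B\"uchi VPA and applying Lemma~\ref{lem:known} gives a deterministic stair automaton with $2^{n^2 2^{\mathcal{O}(k)}}$ states. For $k=\Theta(n)$, the worst-case cost of determinization is thus $2^{2^{\Theta(n)}}$.

\section{Games with Streett Specifications}\label{sec:games}

A lower bound for determinization does not exclude that games can be solved faster by other means. In this section we exclude this as well. The objective $L(A_\ell)$ allows the players to compare two numbers with $2^{\ell-1}$ bits that lie on the stack: all bits of the upper number are offered, and player $\forall$ queries one bit of the lower number. A single comparison has no effect on acceptance. The game therefore continues after each comparison from the part of the stack that is left, and we have to ensure that the outer queries stabilize.

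\begin{thm}\label{thm:games}
Solving visibly pushdown games whose objective is given by a nondeterministic Streett VPA is \textsc{3ExpTime}-complete. Hardness holds already for the objectives $L(A_\ell)$.
\end{thm}

\begin{proof}
The upper bound follows from the translation to B\"uchi VPA and Lemma~\ref{lem:known}.

For hardness, recall that \textsc{3ExpTime} equals alternating doubly exponential space~\cite{CKS81}. Fix an alternating machine that uses at most $T=2^{2^{\ell-1}}$ tape cells, where $\ell$ is polynomial in the length of the input and exceeds it. We may assume that in each move of the machine, first $\exists$ and then $\forall$ picks a bit, and that the two bits determine the next configuration. The input is accepted if $\exists$ can force an accepting configuration; otherwise $\forall$ can avoid such configurations forever. Configurations are words of length $T$ over a fixed set of \emph{tape letters}, which also encode the head and the state. The letter at position $j$ of the next configuration is a function of the two bits and the \emph{window} at $j$, that is, the current letters at $j-1$, $j$ and $j+1$, with end markers at the borders.\medskip

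\emph{Encoding.} We use the standard encoding by nested counters. An \emph{address} is a number below $T$, written with $2^{\ell-1}$ binary places. A \emph{digit} is a word of $\ell$ bits that consists of the number of a place and the value at that place. A \emph{cell} consists of the $2^{\ell-1}$ digits of an address, most significant first, followed by a tape letter. A \emph{row} is a nonempty sequence of cells, and a \emph{choice symbol} is a pair of bits. A stack content, read upwards from a bottom marker, is \emph{formatted} if
\begin{enumerate}
\item it is a sequence of rows, with one choice symbol between consecutive rows;
\item in each row, the first cell has address $0$, and exactly the last cell has address $T-1$;
\item the tape letters of the first row are the input, with the initial head and state, followed by blanks;
\item the last row contains an accepting state.
\end{enumerate}
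These conditions can be checked by polynomially many deterministic finite automata of polynomial size that read the stack from the top. To check that place numbers are consecutive, we use one automaton for each of their $\ell-1$ bits.

A stack content is \emph{honest} if its rows encode the computation determined by its choice symbols, with addresses $0,\ldots,T-1$ in each row. In an honest content, the digit that starts at a given height depends only on that height.\medskip

\emph{The arena.} Pushes are labelled by $c$ and pops by $r$. Other moves are labelled by $\#$, except for the following. To \emph{offer} or \emph{query} a digit, the arena emits $!$ or $?$, and then pops the $\ell$ bits of the digit, emitting each bit right after popping it. To make $\exists$ win, the arena emits $(\offer{0^\ell}\,\query{0^\ell})^\omega$, and to make $\forall$ win, it pushes forever. By Lemma~\ref{lem:lang}, these continuations have the intended outcome.

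The arena first pushes the bottom marker and then proceeds in rounds. In a round, $\exists$ pushes symbols of her choice onto the current stack. The only restriction is that to push a choice symbol, she picks its first bit and $\forall$ then picks its second bit. If she stops pushing, $\forall$ selects one of three tests.
\begin{itemize}
\item \emph{Format test.} Player $\forall$ picks one of the finite automata, which is run while the stack is popped. Player $\exists$ wins if it accepts, and $\forall$ wins otherwise.

\item \emph{Address test.} Player $\forall$ pops down to a cell $Y$ that is not the first in its row. Its digits are offered, least significant first, with the values flipped up to and including the first value $1$. Thus the offers are the digits of the address of $Y$ minus one, modulo $T$. Player $\forall$ then pops down to a digit of the cell $X$ directly below $Y$. This digit is queried, and the round ends.

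\item \emph{Letter test.} Player $\forall$ pops down to a cell $Y$ outside the first row. Its letter is stored and its digits are offered. The rest of the row is popped, and the choice symbol below it is popped and stored. Player $\exists$ pops down to a cell $X$ of the row that is now on top, and names a window that yields the stored letter under the stored choice symbol. Player $\forall$ then has two options. He may have the named window compared with the actual window at $X$, and wins if and only if they differ; for this purpose the arena remembers the letter of the cell above $X$. Or he may pop down to a digit of $X$, which is queried, and the round ends.
\end{itemize}
A player who pops past all permitted choices, or whose choice turns out not to be permitted, loses. The behavior of the last two tests on unformatted contents will not matter. The arena can be constructed in polynomial time. We show that the machine accepts its input if and only if $\exists$ wins the game with objective $L(A_\ell)$.

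\begin{itemize}
\item[$\Rightarrow$] As the machine has finitely many configurations, $\exists$ has a strategy that reaches an accepting configuration within a bounded number of moves. In each round, she extends the stack to an honest content that follows this strategy and ends with the first accepting configuration. This is always possible, since a round leaves a prefix of such a content on the stack. In a letter test, she picks the cell $X$ with the same address as $Y$ and names its actual window.

She wins all format tests and window comparisons, and every query at the end of a round is answered. Consider a play with infinitely many rounds. The stack height is bounded, so there are finitely many unmatched calls. Let $H$ be the least height that occurs at the end of infinitely many rounds. Within a round the height first rises and then falls, so from some point on it is always at least $H$. Every later round that ends at height $H$ therefore ends at a step. Thus there are infinitely many answered outer queries, and $\exists$ wins by Lemma~\ref{lem:lang}(1).

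\item[$\Leftarrow$] Suppose that the input is not accepted, and fix a strategy with which $\forall$ avoids accepting configurations. He picks his bits by applying this strategy to the true computation determined by the choice symbols that are currently on the stack. When $\exists$ stops with an unformatted content, he wins by a format test.

Otherwise he compares the stack with the honest content that has the same choice symbols. The two differ, since only the former contains an accepting state. They have the same number of rows, and by condition (2) their rows end at the same places as long as their cells agree. Hence there is a lowest cell $Y$ of the stack that differs from its honest counterpart, and everything below $Y$ agrees with the honest content.

If the address of $Y$ is wrong, then $Y$ is not the first cell of its row, by (2). Player $\forall$ starts an address test at $Y$. The offered address differs from that of $X$, and he queries a digit of $X$ that was not offered.

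If the address of $Y$ is right, then its letter is wrong, and $Y$ is not in the first row, by (3). Player $\forall$ starts a letter test at $Y$. If $\exists$ picks the cell $X$ with the same address as $Y$, then she cannot name the actual window, and $\forall$ wins. If she picks another cell $X$, he queries a digit of $X$ that was not offered.

Now consider a play that follows this strategy and that $\forall$ does not win within a test. If it has infinitely many unmatched calls, which includes the case that $\exists$ pushes forever, then $\forall$ wins by Lemma~\ref{lem:lang}(2). Otherwise, all but finitely many steps have the same height $H$. Every query is unanswered, and is a digit of an honest content that starts directly above the stack that remains after the query. All but finitely many outer queries leave a stack of height $H$, so they are one and the same digit. Player $\forall$ wins by Lemma~\ref{lem:lang}(3).\qedhere
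\end{itemize}
\end{proof}

\section{Conclusion}

We have shown that the large steps of a nondeterministic visibly pushdown Streett automaton can be summarized by positions in a few records, provided that the records and the unmatched calls may be guessed. This gives singly exponential complementation, with a cubic exponent that is optimal for $k\geq4\log n$, and it places inclusion in \textsc{ExpTime}. No such saving is possible for determinization into stair automata, which is doubly exponential, or for games, which are \textsc{3ExpTime}-complete. We leave open the exact cost of complementation when the number of pairs is sublogarithmic, and whether the doubly exponential lower bound extends to history-deterministic automata.

\end{document}
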